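# The price of scenario grouping for chance-constrained programs with log-concave data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grouping the scenarios of a chance-constrained program strengthens its quantile bound, and in experiments optimized groups do much better than arbitrary ones. We quantify the strength of the optimal grouping bound. Consider one nondegenerate linear chance constraint over a compact convex set in $\mathbb R^d$, with log-concave data, risk level $\epsilon$, and $K$ independent scenarios. By Helly's theorem, optimal grouping loses at most a factor $d+1$ in the risk level. We prove that, with high probability, it loses only a factor $O(d/\log(\epsilon K)+\log d)$. This requires that $\epsilon K$ exceed a fixed power of $d$, that $\epsilon$ be small enough for the groups to fit in the sample, and that $1/\epsilon$ and a condition number be at most exponential in $d$. For $\exp(-d^{1/3})\le\epsilon\le d^{-2}$ and all $K$ above a fixed power of $1/\epsilon$, an explicit instance shows that the factor is optimal up to a constant. On the same instance, every grouping chosen independently of the data loses a factor $\Omega(d)$.

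**Key words:** chance-constrained programming; quantile bounds; scenario grouping; log-concave distributions; stochastic localization

## 1 Introduction

We study chance-constrained programs of the form

$$
\begin{aligned}
v(\epsilon):=\min\quad & c^\top x &&\text{(1a)}\\
\text{s.t.}\quad & \mathbb P\{a^\top x\ge b\}\ge 1-\epsilon &&\text{(1b)}\\
& x\in\mathcal X\subseteq\mathbb R^d, &&\text{(1c)}
\end{aligned}
$$

where $\mathcal X$ is compact and convex and $\xi=(a,b)$ has a log-concave distribution. Gaussian vectors, uniform distributions on convex bodies, and vectors of independent exponential variables are examples.

In computation, $\xi$ is replaced by $K$ sampled scenarios, of which $\lfloor\epsilon K\rfloor$ may be violated. A lower bound for the sampled program is obtained by partitioning the scenarios into groups, solving one deterministic problem per group, and taking an order statistic of the optimal values [Song et al., 2014, Ahmed et al., 2017]. Deng et al. [2021] propose to choose the partition that maximizes this bound. On portfolio instances of type (1), they observe that optimal groups close most of the gap, while round-robin and other heuristic groups are much weaker. They leave open how strong the optimal bound is in general and how large the groups must be.

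In this paper, we answer these questions for log-concave data. We say that a bound computed at risk level $\epsilon$ has *price* at most $\Lambda$ if it is at least $v(\Lambda\epsilon)$. This measure is unaffected by shifting or scaling the objective. Our main conclusion is that the worst-case price of optimal grouping is

$$
\Theta\!\left(\frac{d}{\log K}+\log d\right). \tag{2}
$$

The two-sided statement holds for well-conditioned instances with $\exp(-d^{1/3})\le\epsilon\le d^{-2}$ and $K$ above a fixed power of $1/\epsilon$ (Corollary 2). The upper bound holds in a wider range (Theorem 1), with groups whose size exceeds the price by one logarithmic factor.

In the same range, random and round-robin grouping can have price $\Omega(d)$ for every $K$ (Theorem 2). Optimizing the groups therefore gains a factor of order $\log d$ with polynomially many scenarios, and reduces the price from linear to logarithmic as $K$ grows. These results concern the quality of the optimal grouping. We do not give an efficient algorithm for finding it.

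Section 2 fixes notation and reviews earlier work. Section 3 proves the upper bound and extends it to joint chance constraints. Section 4 proves the lower bounds, and Section 5 concludes. Appendix A proves an auxiliary result on sums of log-concave vectors.

## 2 Preliminaries and Literature on Grouping Bounds

### 2.1 Quantile bounds and assumptions

Write $g(x,\xi)=b-a^\top x$, and let $\sigma(x)$ be the standard deviation of $g(x,\xi)$. We assume that

- (A1) $\mathcal X$ is nonempty, compact and convex;
- (A2) the scenarios $\xi^1,\dots,\xi^K$ are independent with a common log-concave law $\mu$;
- (A3) $\sigma(x)>0$ for every $x\in\mathcal X$.

Some coordinates of $\xi$ may be deterministic. We identify the affine hull of the support of $\mu$ with $\mathbb R^m$, where $m\le d+1$, so that $\mu$ has a density. The function $g$ is affine in each argument.

Let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme values of $\sigma$ on $\mathcal X$, and define the *condition number* $\chi=\sigma_{\max}/\sigma_{\min}$. For a portfolio on the unit simplex with i.i.d. returns and a fixed target, $\chi=\sqrt d$.

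For a group $G\subseteq\{1,\dots,K\}$, let

$$
\phi(G)=\min\{c^\top x:\ x\in\mathcal X,\ g(x,\xi^k)\le0\ \ \forall k\in G\},
$$

with $\min\emptyset=+\infty$. Put $K'=\lfloor\epsilon K\rfloor$. The *quantile bound* of a partition into more than $K'$ groups is the $(K'+1)$th largest value of $\phi$. It is valid for the sampled program, because a solution that violates at most $K'$ scenarios satisfies one of any $K'+1$ disjoint groups.

Let $v^{\mathsf Q}_P$ be the largest quantile bound over partitions into groups of size at most $P$. This is the value of the model QGP of Deng et al. [2021] with the number of groups left free.

### 2.2 Literature on the strength of grouping

Deng et al. [2021] give complexity results and algorithms for QGP. Roland et al. [2023] refine partitions adaptively to solve the sampled program.

The only general guarantee on the price that we know comes from Helly's theorem. Fix $t$, and take a maximal family of disjoint groups with $|G|\le d+1$ and $\phi(G)>t$. If the family has at most $K'$ members, then the remaining scenarios have a common solution of cost at most $t$. Hence $v^{\mathsf Q}_{d+1}$ is at least the sampled optimum with $(d+1)K'$ violations allowed.

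In discrete geometry, this argument compares Tverberg depth with Tukey depth [see Afshani et al., 2015, Har-Peled and Zhou, 2020]. De Loera and Hogan [2019] study random partitions of random points. Har-Peled and Robson [2023] obtain small groups whose convex hulls meet approximately, with an error proportional to the diameter of the data.

Our proof uses stochastic localization [Eldan, 2013] and builds on the comparisons between log-concave and Gaussian vectors of Eldan and Lehec [2014] and Bizeul and Klartag [2025]. Sums of dependent Gaussian vectors are also central to Hua et al. [2026]. The construction introduced here is a chain of small sets of scenarios in which each set cancels the error of the preceding one. We show that many disjoint chains can be drawn from a finite sample.

### 2.3 Facts about log-concave distributions

Throughout, $C$ denotes absolute constants that may change from line to line, and subscripted constants are fixed. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. A vector is *isotropic* if it has mean zero and covariance $I$. Log-concavity is preserved by products, affine maps, and conditioning on convex sets or affine subspaces.

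- **(F1)** A real log-concave variable $Z$ with standard deviation $\sigma>0$ has density at most $1/\sigma$ and a log-concave distribution function. Also $\mathbb P\{Z\ge\mathbb EZ\}\ge1/e$ [see Lovász and Vempala, 2007].
- **(F2)** If $Y\in\mathbb R^m$ is isotropic and log-concave, then $\mathbb P\{|Y|\ge u\}\le e^{-u/C}$ for $u\ge C\sqrt m$ [Paouris, 2006]. In particular, $\mathbb E|Y|^8\le Cm^4$.
- **(F3)** Every log-concave $Y$ satisfies $\operatorname{Var}f(Y)\le C\|\operatorname{Cov}Y\|\,\mathbb E|\nabla f(Y)|^2$. This is the Kannan–Lovász–Simonovits inequality, proved in 2026 [see Bizeul et al., 2026, Balasubramanian and Kasiviswanathan, 2026].
- **(F4)** If the density of $Y$ is $e^{-t|y|^2/2}$ times a log-concave function, then $\operatorname{Var}f(Y)\le t^{-1}\mathbb E|\nabla f(Y)|^2$ [Brascamp and Lieb, 1976].

We also recall stochastic localization [see Bizeul and Klartag, 2025, Section 2]. Let $Y$ have an isotropic log-concave law $\nu$. We observe $\theta_t$, the sum of $tY$ and an independent standard Brownian motion. Given the observations up to time $t$, the law of $Y$ has density proportional to $\exp(\theta_t^\top y-t|y|^2/2)$ with respect to $\nu$. Its mean $\bar Y_t$ and covariance $A_t$ satisfy

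$$
d\bar Y_t=A_t\,dW_t,\qquad dA_t=\sum_kH_{k,t}\,dW_{k,t}-A_t^2\,dt,\qquad A_t\preceq I/t,\qquad \bar Y_\infty=Y. \tag{3}
$$

Here $W$ is a Brownian motion in the filtration of the observations, and $H_{k,t}$ is the conditional expectation of $(Y-\bar Y_t)_k(Y-\bar Y_t)(Y-\bar Y_t)^\top$. As functions of $\theta_t$, we have $\nabla\bar Y_t=A_t$ and $\partial_kA_t=H_{k,t}$.

If only an orthogonal projection $\Pi Y$ is observed, the equation for $A_t$ still holds, with drift $-A_t\Pi A_t$ and with $k$ running over an orthonormal basis of the range of $\Pi$.

## 3 The Strength of Optimization-based Grouping

Define

$$
J=\lceil\log_2(4d\chi/\epsilon)\rceil,\qquad D=\frac{d}{\ln(\epsilon K)}+\ln(dJ).
$$

**Theorem 1** *There is an absolute constant $C_0$ with the following property. Assume (A1)–(A3), $\epsilon K\ge(dJ)^{C_0}$, $\epsilon\le1/(C_0DJ)$, and $P\ge C_0DJ$. Then, with probability at least $1-\exp(-\sqrt{\epsilon K}/3)$,*

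$$
v^{\mathsf Q}_P\ \ge\ v(C_0D\,\epsilon).
$$

Up to a constant, the condition on $\epsilon$ says that $K'+1$ groups of size $C_0DJ$ fit in the sample.

In Section 3.1, we find one artificial scenario $q$ that every inexpensive solution violates. It then suffices to find $K'+1$ disjoint groups whose convex hulls come very close to $q$. Section 3.2 constructs small *teams* of points whose average can be steered. Section 3.3 draws teams from the sample, and Section 3.4 assembles them into groups.

### 3.1 A target scenario

For $0<\alpha<1/3$ and $j=0,\dots,J-1$, put

$$
\alpha_j=\min\{1,2^j\alpha\},\qquad w_j=4^{-j}\Big/\sum_{i=0}^{J-1}4^{-i}.
$$

Let $\mathcal X_t=\{x\in\mathcal X:c^\top x\le t\}$. The next proof uses conditional value-at-risk (CVaR), which is familiar from inner approximations of (1b) [Nemirovski and Shapiro, 2006].

**Lemma 1** *Suppose $t<v(3\alpha)$ and $\mathcal X_t\ne\emptyset$. There are sets $\mathcal H_0\subseteq\dots\subseteq\mathcal H_{J-1}$, each a halfspace or $\mathbb R^m$, with $\mu(\mathcal H_j)=\alpha_j$ and the following property. If $q_j=\mathbb E[\xi\mid\mathcal H_j]$ and $q=\sum_jw_jq_j$, then*

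$$
g(x,q)>\alpha\sigma_{\min}\qquad\forall x\in\mathcal X_t. \tag{4}
$$

*Proof:* Fix $x\in\mathcal X_t$, and define $z(p)$ by $\mathbb P\{g(x,\xi)>z(p)\}=p$. Put

$$
\operatorname{CVaR}_\beta(x)=\frac1\beta\int_0^\beta z(p)\,dp,\qquad \Phi(x)=\sum_jw_j\operatorname{CVaR}_{\alpha_j}(x).
$$

Since $\mathbb P\{g(x,\xi)>0\}>3\alpha$, the density bound in (F1) gives $z(2\alpha)>\alpha\sigma_{\min}$.

Let $h=z(\alpha)-z(2\alpha)$. The logarithm of the distribution function is concave, and it increases by at least $\alpha$ between $z(2\alpha)$ and $z(\alpha)$. Therefore

$$
z(2\alpha)-z(p)\le\frac h\alpha\ln\frac1{1-p}\qquad(0<p<1).
$$

The average of $\ln(1/(1-p))$ over $(0,\beta)$ is at most $\beta$. Thus $\operatorname{CVaR}_{\alpha_j}(x)\ge z(2\alpha)-2^jh$ for $j\ge1$, while $\operatorname{CVaR}_\alpha(x)\ge z(2\alpha)+h$. Summing gives

$$
\Phi(x)\ge z(2\alpha)+w_0h\Big(1-\sum_{j\ge1}2^{-j}\Big)>\alpha\sigma_{\min}.
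$$

Next, $\operatorname{CVaR}_\beta(x)$ is the maximum of $g(x,q')$ over the means $q'$ of probability measures bounded by $\mu/\beta$. Hence $\Phi$ is convex. By (A3), the maximizer is unique for $x\in\mathcal X$: it is the mean of $\mu$ conditioned on the halfspace $\{\xi:g(x,\xi)\ge z(\beta)\}$.

Let $x^*$ minimize $\Phi$ over $\mathcal X_t$, and let $\mathcal H_j$ be the halfspaces belonging to $x^*$. Danskin's theorem gives $\nabla\Phi(x^*)=\nabla_xg(x^*,q)$. The optimality condition then yields $g(x,q)\ge g(x^*,q)=\Phi(x^*)$ for all $x\in\mathcal X_t$. □

### 3.2 Teams with a prescribed Gaussian component

We say that a random vector $R$ is *$\kappa$-completed* by $Q$ if $R+Q$ and $R-Q$ both have law $N(0,\kappa I)$. Fix $\eta=1/200$.

The next two lemmas are variants of known results [see Bizeul and Klartag, 2025, Propositions 2.3 and 3.1]. Eldan and Lehec [2014] attribute the idea of the second to Maurey.

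**Lemma 2** *There is $c_0\in(0,1)$ such that, for the localization of an isotropic log-concave vector in $\mathbb R^m$ with any projection $\Pi$, and for $0<T\le c_0$,*

$$
\mathbb P\Big\{\sup_{t\le T}\|A_t-I\|\ge\eta\Big\}\le2me^{-c_0/T}.
$$

*Proof:* For a unit vector $u$, let $F=\sum_ku_kH_{k,t}$. By symmetry of third moments, $u^\top\sum_kH_{k,t}^2u=\|F\|_{\rm HS}^2$. This number is also the conditional covariance of $u^\top Y$ and $(Y-\bar Y_t)^\top F(Y-\bar Y_t)$. By (F3) and the Cauchy–Schwarz inequality, it is at most $C\|A_t\|^{3/2}\|F\|_{\rm HS}$. Hence $\|\sum_kH_{k,t}^2\|\le C\|A_t\|^3$.

Stop the process when $\|A_t-I\|$ reaches $\eta$. For small $c_0$, the drift contributes at most $4T\le\eta/2$. Let $N_t$ be the martingale part. The second derivative of $\operatorname{tr}e^{\lambda N}$ in direction $H$ is at most $\lambda^2\operatorname{tr}(e^{\lambda N}H^2)$. By Itô's formula, $e^{-C\lambda^2t}\operatorname{tr}e^{\pm\lambda N_t}$ are supermartingales. The maximal inequality bounds the probability in question by $2m\exp(C\lambda^2T-\lambda\eta/2)$, and we optimize $\lambda$. □

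**Lemma 3** *Let $R_t$ be a continuous martingale with $R_0=0$ and quadratic variation $[R]_\infty\preceq\kappa I$. Let $Z$ be an independent standard Gaussian vector. Then $R_\infty$ is $\kappa$-completed by $Q=(\kappa I-[R]_\infty)^{1/2}Z$. If $B$ is a Brownian motion in the same filtration with $[B,R]=0$, then each of $R_\infty\pm Q$ is independent of $B_T$.*

*Proof:* The process $\exp\big(iy^\top B_{t\wedge T}+iu^\top R_t+|y|^2(t\wedge T)/2+u^\top[R]_tu/2\big)$ is a bounded martingale. Integrating first over $Z$, we obtain

$$
\mathbb E\exp\big(iy^\top B_T+iu^\top(R_\infty\pm Q)\big)=\exp(-T|y|^2/2-\kappa|u|^2/2).\qquad\square
$$

**Proposition 1** *There is an absolute constant $C_1$ with the following property. Let $Y_1,\dots,Y_r$ be i.i.d. isotropic log-concave vectors in $\mathbb R^m$, and let $S=r^{-1/2}\sum_iY_i$. On an extension of the probability space, there is a $C_1$-completed vector $R$ with $\mathbb P\{S\ne R\}\le Cm^3e^{-r/C}$.*

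Section 10 of the preprint [arXiv:2612.43060] finds Gaussian-type concentration for such sums at the same threshold $r\approx\log m$, and we do not claim that phenomenon as new. Appendix A proves the form that we need.

For an isotropic log-concave law $\nu$ and $T>0$, define

$$
\rho_\theta(y)=\frac{e^{\theta^\top y-T|y|^2/2}}{\mathcal Z(\theta)},\qquad \nu_\theta=\rho_\theta\,\nu,
$$

where $\mathcal Z(\theta)$ normalizes $\nu_\theta$. Let $\pi$ be the law of $\theta_T$. For $\theta\sim\pi$, we have $\mathbb E\rho_\theta(y)=1$ for every $y$. Taking $y=0$ gives $\mathbb E[1/\mathcal Z(\theta)]=1$.

**Lemma 4** *Let $0<T\le c_0$, $r\ge50C_1/T$, and $s=(1-\eta)\sqrt T$. There is a joint law of $(\Gamma,\theta,Y_1,\dots,Y_r,R,Q)$ such that:*

*(a) $\Gamma\sim N(0,I)$ and $\theta\sim\pi$, and given $(\Gamma,\theta)$ the $Y_i$ are independent with law $\nu_\theta$;*

*(b) $R$ is $(s^2/16)$-completed by $Q$, and each of $R\pm Q$ is independent of $\Gamma$;*

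*(c) except with probability $Cm^3e^{-1/(CT)}$,*

$$
\frac1r\sum_iY_i=s\Gamma+R. \tag{5}
$$

*Proof:* Run (3) up to time $T$. Let $\tau$ be the first time that $\|A_t-I\|=\eta$. Set $\tilde A_t=A_t$ for $t<\tau$ and $\tilde A_t=I$ afterwards. Put $O_t=(1-\eta)\tilde A_t^{-1}$, so that $0\preceq O_t\preceq I$. With an independent Brownian motion $V$, define

$$
dB=O\,dW+(I-O^2)^{1/2}dV,\qquad dB'=(I-O^2)^{1/2}dW-O\,dV.
$$

Then $(B,B')$ is a standard Brownian motion in $\mathbb R^{2m}$, and

$$
\int_0^T\tilde A_t\,dW_t=(1-\eta)B_T+R',\qquad R':=\int_0^T\big(\tilde A_t^2-(1-\eta)^2I\big)^{1/2}dB'_t.
$$

Let $\Gamma=B_T/\sqrt T$ and $\theta=\theta_T$. By Lemma 3, $R'$ is $4\eta T$-completed by some $Q'$, with each of $R'\pm Q'$ independent of $\Gamma$. If $\tau>T$, then $\bar Y_T=s\Gamma+R'$.

Conditionally on everything so far, draw the $Y_i$ independently from $\nu_\theta$. Let $\kappa=s^2/16-4\eta T$, and note that $\kappa\ge T/25\ge2C_1/r$.

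If $\tau>T$, apply Proposition 1 to the vectors $A_T^{-1/2}(Y_i-\bar Y_T)$, and multiply the resulting vector and its completion by $(A_T/r)^{1/2}$. Add to the completion an independent Gaussian vector of covariance $\kappa I-C_1A_T/r\succeq0$. This gives $R''$ and $Q''$ such that $R''\pm Q''$ are conditionally $N(0,\kappa I)$. Moreover, $R''=\frac1r\sum_iY_i-\bar Y_T$ except with probability $Cm^3e^{-r/C}$.

If $\tau\le T$, let $R''=0$ and draw $Q''\sim N(0,\kappa I)$. In both cases, set $R=R'+R''$ and $Q=Q'+Q''$. Parts (a) and (b) hold by construction, and (c) follows from Lemma 2. □

### 3.3 Drawing teams from the sample

We now realize $M$ teams at once by rejection sampling. As in channel simulation [see Harsha et al., 2010], the cost is governed by the information that $\theta$ carries about a point, which is of order $mT$. This is the source of the term $d/\log K$ in (2).

**Lemma 5** *Let $\mathcal H$ be convex with $\mu(\mathcal H)=\beta>0$, and choose coordinates in which $\nu=\mu(\cdot\mid\mathcal H)$ is isotropic. Suppose $M\ge4$ and $\ln M\ge CmT$. Let $\theta^1,\dots,\theta^M$ be i.i.d. with law $\pi$, independent of a batch of $\lceil8Mr/\beta\rceil$ scenarios. One can generate $M$ teams of $r$ points, each point being a scenario or a dummy, so that:*

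*(a) given the $\theta^n$, all points are independent, and those of team $n$ have law $\nu_{\theta^n}$;*

*(b) no scenario is used twice, and a given team contains a dummy with probability at most*

$$
e^{-r}+r\Big(7M^{-1/6}+e^{-\sqrt{(\ln M)/T}/C}\Big). \tag{6}
$$

*Proof:* Write $\rho_n=\rho_{\theta^n}$, and truncate twice:

$$
\hat\rho_n=\rho_n\,\mathbb I(\rho_n\le\sqrt M),\qquad \tilde\rho_n=\hat\rho_n\,\mathbb I\Big(\sum_l\hat\rho_l\le2M\Big),\qquad z_n=\int\tilde\rho_n\,d\nu.
$$

Treat the positions of the batch independently. A scenario $y\in\mathcal H$ receives label $n$ with probability $\tilde\rho_n(y)/(2M)$. These probabilities sum to at most one.

Replace some of the unlabeled scenarios by dummies, so that a position holds a dummy with label $n$ with overall probability $\beta(1-z_n)/(2M)$. This is possible because the total probability of a label is then $\beta/2$. Draw such a dummy from the law proportional to $(\rho_n-\tilde\rho_n)\nu$.

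Each position now has label $n$ with probability $\beta/(2M)$, and given this label its point has law $\nu_{\theta^n}$. Team $n$ takes the first $r$ points with label $n$. Any shortfall is filled with independent dummies of law $\nu_{\theta^n}$. This proves (a).

The number of points with label $n$ is binomial with mean at least $4r$, so a shortfall has probability at most $e^{-r}$. Each point with label $n$ is a dummy with probability $1-z_n$. If $Y\sim\nu_{\theta^n}$, then

$$
\mathbb E(1-z_n)\le\mathbb P\{\rho_n(Y)>\sqrt M\}+\mathbb P\Big\{\sum_{l\ne n}\hat\rho_l(Y)>2M-\sqrt M\Big\}.
$$

Given $Y$, the last sum has mean at most $M$ and variance at most $M^{3/2}$. By Chebyshev's inequality, the second probability is at most $4/\sqrt M$.

For the first probability, write $\theta^n=TY+\sqrt TZ$, where $Y\sim\nu$ and $Z$ is an independent standard Gaussian vector. Then

$$
\ln\rho_n(Y)\le T|Y|^2+\frac{(Z^\top Y)^2}{2|Y|^2}+\ln\frac1{\mathcal Z(\theta^n)}.
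$$

The three terms exceed $(\ln M)/6$ with probabilities at most $e^{-\sqrt{(\ln M)/T}/C}$, $2M^{-1/6}$ and $M^{-1/6}$. These bounds follow from (F2), the Gaussian tail bound, and Markov's inequality, respectively. □

### 3.4 Proof of Theorem 1

The proof has four parts. We choose parameters, construct the groups, show that their errors telescope, and count the successful groups.

**(i) Parameters.** Put

$$
M=\big\lceil\sqrt{2(K'+1)}\big\rceil,\qquad T=\frac1{C_2D},\qquad r=\lceil50C_1/T\rceil,\qquad\alpha=288\,\epsilon r.
$$

A team *fails* if it contains a dummy or violates (5). We have $D\ge\ln(dJ)$ and $D\ge m/(4\ln M)$. Thus we can fix $C_2$ so that Lemmas 4 and 5 apply, and so that $e^{-r}$ plus the probability in Lemma 4(c) is at most $1/(80J)$.

Next, $r\le CD\le C\,dJ$ and $\ln M\ge(C_0/2)\ln(dJ)$. For large $C_0$, the second term of (6) is therefore at most $1/(80J)$. Each team then fails with probability at most $1/(40J)$. Enlarging $C_0$, we also have

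$$
M^2\le4\epsilon K,\qquad\epsilon rJ\le10^{-3},\qquad2rJ\le P,\qquad3\alpha\le C_0D\epsilon.
$$

Fix $t<v(3\alpha)$. If $\mathcal X_t$ is empty, then $v_P^{\mathsf Q}>t$. Otherwise, apply Lemma 1. Let $\mu_j=\mu(\cdot\mid\mathcal H_j)$, and let $\Sigma_j$ be its covariance. Since $\mu_j\le2\mu_{j+1}$ and $\mu_j\le\mu/\alpha$,

$$
\Sigma_j\preceq2\Sigma_{j+1},\qquad\Sigma_j\preceq\operatorname{Cov}(\xi)/\alpha. \tag{7}
$$

Define $L_j=(2/s)\Sigma_{j+1}^{-1/2}\Sigma_j^{1/2}$. By (7), $(s^2/8)L_jL_j^\top\preceq I$.

**(ii) Construction.** A group consists of two teams, marked $+$ and $-$, at each level $j=0,\dots,J-1$. At level $j$ we use the coordinates $\xi=q_j+\Sigma_j^{1/2}y$, in which $\mu_j$ is isotropic. Algorithm 1 builds $M$ groups in parallel. Its conditional laws are those of Lemma 4, and every draw uses fresh randomness.

---

**Algorithm 1** Building $M$ disjoint groups.

1. For each group, draw $\Gamma_0^+\sim N(0,I)$ and set $\Gamma_0^-=-\Gamma_0^+$.
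2. For $j=0,\dots,J-1$, perform Steps 3 and 4.
3. For each of the two signs:
   - for each group, draw $\theta$ given $\Gamma=\Gamma_j^\pm$;
   - apply Lemma 5 to a new batch of scenarios, obtaining one team per group;
   - for each group, draw $(R_j^\pm,Q_j^\pm)$ given $(\Gamma,\theta,Y_1,\dots,Y_r)$.
4. For each group, set $R_j=R_j^++R_j^-$ and $Q_j=Q_j^++Q_j^-$. If $j<J-1$, draw $Z_j\sim N\big(0,I-(s^2/8)L_jL_j^\top\big)$ and set
$$\Gamma_{j+1}^\pm=-L_j(R_j\pm Q_j)\pm Z_j.$$

---

We check by induction that each $\Gamma_j^\pm$ is standard Gaussian and that the pairs $(\Gamma_j^+,\Gamma_j^-)$ are independent across groups. Suppose this holds at level $j$. Then Lemma 5 applies, each team has the joint law of Lemma 4, and the points and vectors of different groups remain independent.

Given $(\Gamma_j^+,\Gamma_j^-)$, the two teams of a group are independent. By Lemma 4(b), $R_j+Q_j$ and $R_j-Q_j$ both have law $N(0,s^2I/8)$. Hence $\Gamma_{j+1}^\pm$ are standard Gaussian, which completes the induction.

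**(iii) Cancellation.** Consider a group in which no team fails. Give each of its scenarios at level $j$ the weight $w_j/(2r)$, and let $\bar\xi$ be the resulting convex combination. By (5),

$$
\bar\xi-q=\sum_{j=0}^{J-1}\frac{w_j}2\,\Sigma_j^{1/2}\big(s(\Gamma_j^++\Gamma_j^-)+R_j\big).
$$

We have $\Gamma_0^++\Gamma_0^-=0$. Since $w_j=4w_{j+1}$, Step 4 gives

$$
w_{j+1}\Sigma_{j+1}^{1/2}\,s(\Gamma_{j+1}^++\Gamma_{j+1}^-)=-w_j\Sigma_j^{1/2}R_j.
$$

The sum therefore telescopes to $\bar\xi-q=\tfrac12w_{J-1}\Sigma_{J-1}^{1/2}R_{J-1}$.

Call a group *successful* if no team fails and $|R_{J-1}|\le2\sqrt m$. Because $\mathbb E|R_{J-1}|^2\le m/8$, this has probability at least $1-1/20-1/32>0.9$. For a successful group and any $x\in\mathcal X$, (7) gives

$$
|g(x,\bar\xi)-g(x,q)|\le4^{1-J}\sigma_{\max}\sqrt{m/\alpha}\le\alpha\sigma_{\min},
$$

where we used $4^{J-1}\ge(2d\chi/\epsilon)^2$ and $\alpha\ge\epsilon$. By (4), $g(x,\bar\xi)>0$ for every $x\in\mathcal X_t$. Every such $x$ violates some scenario of the group, so the group has value $\phi>t$.

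**(iv) Counting.** Run Algorithm 1 independently $M$ times on disjoint parts of the sample. The number of scenarios required is

$$
2M\sum_j\lceil8Mr/\alpha_j\rceil\le18M^2r\Big(\frac2\alpha+J\Big)\le72\,\epsilon rK\Big(\frac2\alpha+J\Big)\le K.
$$

The fractions of successful groups in the $M$ runs are independent, lie in $[0,1]$, and have mean at least $0.9$. By Hoeffding's inequality, at least $M^2/2\ge K'+1$ groups succeed, except with probability $e^{-0.32M}\le e^{-\sqrt{\epsilon K}/3}$.

The successful groups are disjoint and have size $2rJ\le P$. Completing them to a partition gives $v_P^{\mathsf Q}>t$. Letting $t$ increase to $v(3\alpha)\ge v(C_0D\epsilon)$ proves the theorem. □

### 3.5 Joint chance constraints

**Corollary 1** *Replace (1b) by a joint constraint with $\ell$ rows, and let the scenarios be i.i.d. Assume (A1), and suppose each row is log-concave and satisfies (A3) with condition number at most $\chi$. The rows may be dependent. If $\epsilon K\ge(dJ)^{C_0}$, $\epsilon\le1/(C_0\ell DJ)$ and $P\ge C_0\ell DJ$, then $v_P^{\mathsf Q}\ge v(C_0\ell^2D\epsilon)$ with probability at least $1-\ell\exp(-\sqrt{\epsilon K}/3)$.*

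*Proof:* Scale each row so that $\sigma_{\min}=1$. Take $\alpha=288\,\ell\epsilon r$ and $t<v(3\ell\alpha)$. Each $x\in\mathcal X_t$ violates some row with probability above $3\alpha$. Thus the functions $\Phi_i$ from the proof of Lemma 1 satisfy $\max_i\Phi_i>\alpha$ on $\mathcal X_t$.

By the minimax theorem, some convex combination $\sum_i\lambda_i\Phi_i$ exceeds $\alpha$ on $\mathcal X_t$. The halfspaces at its minimizer give targets $q^i$ with $\sum_i\lambda_ig_i(x,q^i)>\alpha$ on $\mathcal X_t$.

For each row, the construction above uses at most $K/\ell$ scenarios and produces $K'+1$ groups that reproduce $g_i(\cdot,q^i)$ to within $\alpha$. Use disjoint scenarios for different rows, and merge one group from each row. Every merged group has value above $t$. □

## 4 Limits of Optimal and Data-independent Grouping

**Theorem 2** *There are absolute constants $c_1>0$ and $d_0$ such that, for every $d\ge d_0$, some instance satisfying (A1)–(A3) with $\chi\le4$ has the following properties for all $K\ge3$ and $0<\epsilon<1$.*

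*(a) If $\epsilon\ge\exp(-d^{1/3})$, then with probability at least $0.9$ every partition, with any group sizes, has quantile bound less than*

$$
v\big(c_1\min\{(d/\ln K+\ln d)\epsilon,\,1\}\big).
$$

*(b) Any partition chosen independently of the scenarios has, with probability at least $0.9$, quantile bound less than $v(c_1\min\{d\epsilon,1\})$.*

*Proof:* **(i) The instance.** Let $n=\lfloor(d-1)/2\rfloor$. The vector $\omega\in\mathbb R^{d-1}$ has $n$ standard Gaussian coordinates, $n$ coordinates distributed as a standard exponential variable minus one, and possibly one zero coordinate. Let $u$ be uniform on $[0,1]$. All these variables are independent. We minimize $x_0$ over $0\le x_0\le1$ and $|y|\le1$, with the random constraint

$$
x_0\ge1-u+\omega^\top y.
$$

Its variance lies in $[1/12,13/12]$, so $\chi\le4$. By (F1), the violation probability is at least $(1-x_0)/e$. Hence

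$$
v(p/3)>1-p\qquad(0<p\le1). \tag{8}
$$

Call a group *good* if $\phi(G)>1-p$. By the minimax theorem, a good group has convex weights $\lambda_k$ with

$$
\sum_k\lambda_ku_k+\Big|\sum_k\lambda_k\omega_k\Big|<p. \tag{9}
$$

Call scenario $k$ *critical* if $u_k<2p$. By (9), critical scenarios carry more than half of the weight. By (8), it suffices to show, for a suitable $p$, that the partition has at most $\epsilon K$ good groups. Let $\Omega$ be the $n\times K$ matrix of Gaussian coordinates.

**(ii) Arbitrary partitions.** Raskutti et al. [2010, Theorem 1] show that, with probability at least $1-Ce^{-n/C}$,

$$
|\Omega\lambda|\ge\tfrac14\sqrt n\,|\lambda|-9\sqrt{\ln K}\,\|\lambda\|_1\qquad\forall\lambda\in\mathbb R^K.
$$

On this event, (9) implies $|\lambda|^2\le1600(\ln K)/n$. By the Cauchy–Schwarz inequality, a good group has at least $n/(6400\ln K)$ critical scenarios.

Call a scenario *regular* if one of its exponential coordinates is at least $\frac12\ln n-1$. A scenario is irregular with probability at most $e^{-\sqrt n}$. All exponential coordinates are at least $-1$, so (9) forces $\lambda_k<4/\ln n$ for each regular $k$. Thus a good group of regular scenarios has at least

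$$
h=\max\Big\{\frac n{6400\ln K},\ \frac{\ln n}8\Big\}
$$

critical scenarios.

The number of disjoint good groups is therefore at most the number of irregular scenarios plus $1/h$ times the number of critical ones. With $p=\min\{\epsilon h,1\}/100$ and $d$ large, this quantity has mean at most $K(e^{-\sqrt n}+2p/h)\le0.03\,\epsilon K$. Markov's inequality proves (a).

**(iii) Data-independent partitions.** Fix a group $G$ and condition on the $u_k$. If $G$ is good, then $\lambda/|\lambda|$ belongs to

$$
\mathcal S=\Big\{z\in\mathbb R_+^G:\ |z|=1,\ \sum_kz_k(p-u_k)\ge0\Big\}.
$$

We bound the Gaussian width of $\mathcal S$ by duality, as in Chandrasekaran et al. [2012]. For a standard Gaussian vector $\gamma$ and $z\in\mathcal S$, we have $\gamma^\top z\le\sum_kz_k(\gamma_k+1-u_k/p)$. Hence the width is at most $\sqrt\Psi$, where

$$
\Psi=\sum_{k\in G}\psi(u_k/p),\qquad\psi(x)=\mathbb E(\gamma_1+1-x)_+^2.
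$$

The function $\psi$ is decreasing and integrable on $[0,\infty)$. Thus $\mathbb E\Psi\le Cp|G|$, and $G$ has at most $\Psi/\psi(2)$ critical scenarios.

By the inequality of Gordon [1988] and Gaussian concentration, except with probability $e^{-n/32}$,

$$
\min_{z\in\mathcal S}|\Omega z|\ge\sqrt{n-1}-\sqrt\Psi-\sqrt n/4.
$$

If $\Psi\le\psi(2)n/16$, the right side is at least $\sqrt n/2$. In that case a good group would also have $|\lambda|\ge2/\sqrt n$, so $|\Omega\lambda|\ge1$, which contradicts (9). Moreover, $\mathcal S$ is empty unless some $u_k\le p$. Therefore

$$
\mathbb P\{G\text{ is good}\}\le\frac{16\,\mathbb E\Psi}{\psi(2)n}+p|G|e^{-n/32}\le\frac{Cp|G|}n.
$$

The expected number of good groups is at most $CpK/n$. Taking $p$ to be a small multiple of $\min\{\epsilon n,1\}$ and applying Markov's inequality proves (b). □

Part (ii) also shows that good groups of regular scenarios have size $\Omega(d/\ln K+\ln d)$. In the range of the next corollary, the group size in Theorem 1 is therefore within a factor $O(J)$ of the smallest possible.

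**Corollary 2** *Let $d$ be sufficiently large, $\exp(-d^{1/3})\le\epsilon\le d^{-2}$, and $K\ge\epsilon^{-C}$. Let $\Lambda^*$ be the infimum of all $\Lambda$ such that optimal grouping with unrestricted group size has price at most $\Lambda$, with probability at least $1/2$, on every instance satisfying (A1)–(A3) with $\chi\le d$. Then*

$$
\Lambda^*=\Theta\!\left(\frac d{\ln K}+\ln d\right).
$$

*Proof:* In this range, $J=O(\ln(1/\epsilon))$, $J\le d$, and $\ln(\epsilon K)\ge\frac12\ln K$. The hypotheses of Theorem 1 hold, and it gives the upper bound. Theorem 2(a) gives the lower bound. □

## 5 Conclusion

For a linear chance constraint with log-concave data over a convex set, we determined the worst-case price of optimal scenario grouping up to a constant factor, in the range of Corollary 2. The term $d/\log K$ reflects the limited choice offered by a finite sample. The term $\log d$ remains however many scenarios are available. Random and round-robin grouping can lose a factor of order $d$ at every sample size. This gives a theoretical counterpart to the advantage of optimal grouping observed by Deng et al. [2021], although our constants are too large to predict their numerical results.

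Questions that remain open include: (i) attaining the price (2) in polynomial time from the sample alone; (ii) analyzing data-dependent heuristics such as anchored or similarity-based grouping, which Theorem 2(b) does not cover; and (iii) finding the right dependence on the number of rows and treating integer variables.

## References

P. Afshani, D. R. Sheehy, and Y. Stein. Approximating the simplicial depth. arXiv:1512.04856, 2015.

S. Ahmed, J. Luedtke, Y. Song, and W. Xie. Nonanticipative duality, relaxations, and formulations for chance-constrained stochastic programs. *Mathematical Programming*, 162:51–81, 2017.

arXiv:2612.43060. A quantitative reverse Hargé inequality and applications in convex geometry. Preprint.

K. Balasubramanian and S. Kasiviswanathan. A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728, 2026.

P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511, 2025.

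P. Bizeul, B. Klartag, and J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389, 1976.

V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky. The convex geometry of linear inverse problems. *Foundations of Computational Mathematics*, 12:805–849, 2012.

J. A. De Loera and T. A. Hogan. Stochastic Tverberg theorems and their applications in multi-class logistic regression, data separability, and centerpoints of data. arXiv:1907.09698, 2019.

Y. Deng, H. Jia, S. Ahmed, J. Lee, and S. Shen. Scenario grouping and decomposition algorithms for chance-constrained programs. *INFORMS Journal on Computing*, 33(2):757–773, 2021.

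R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23:532–569, 2013.

R. Eldan and J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2116, 2014.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, 1988.

S. Har-Peled and E. W. Robson. No-dimensional Tverberg partitions revisited. arXiv:2306.01678, 2023.

S. Har-Peled and T. Zhou. Improved approximation algorithms for Tverberg partitions. arXiv:2007.08717, 2020.

P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Transactions on Information Theory*, 56:438–449, 2010.

D. M. Hua, A. Song, and S. Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908, 2026.

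L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30:307–358, 2007.

A. Nemirovski and A. Shapiro. Convex approximations of chance constrained programs. *SIAM Journal on Optimization*, 17:969–996, 2006.

G. Paouris. Concentration of mass on convex bodies. *Geometric and Functional Analysis*, 16:1021–1049, 2006.

G. Raskutti, M. J. Wainwright, and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research*, 11:2241–2259, 2010.

M. Roland, A. Forel, and T. Vidal. Adaptive partitioning for chance-constrained problems with finite support. arXiv:2312.13180, 2023.

Y. Song, J. R. Luedtke, and S. Küçükyavuz. Chance-constrained binary packing problems. *INFORMS Journal on Computing*, 26(4):735–747, 2014.

## A Proof of Proposition 1

We show that, with high probability, the localization martingale of $S$ has bounded quadratic variation. We may assume $r\ge2/c_0$, since otherwise the claim holds with $R=0$ and a large $C$.

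**(i) An inequality for the conditional covariance.** Let $Y$ be isotropic and log-concave. Let $\theta=tY+Z$, where $Z\sim N(0,tI)$ is independent of $Y$, and put $A=\operatorname{Cov}(Y\mid\theta)$. We claim that every smooth bounded $f:\mathbb R^m\to\mathbb R^m$ with bounded derivative satisfies

$$
\mathbb E\,f(\theta)^\top Af(\theta)\le2\,\mathbb E|f(\theta)|^2+Ct\,\mathbb E\|\nabla f(\theta)\|_{\rm HS}^2. \tag{10}
$$

The left side equals $\mathbb E\operatorname{Var}(f(\theta)^\top Y\mid\theta)$. Put $\bar f(z)=\mathbb Ef(tY+z)$ and write

$$
f(\theta)^\top Y=\bar f(Z)^\top Y+F_\theta(Y),\qquad F_\theta(y)=\big(f(\theta)-\bar f(\theta-ty)\big)^\top y.
$$

By independence and isotropy, the first term has second moment $\mathbb E|\bar f(Z)|^2\le\mathbb E|f(\theta)|^2$. For the second term,

$$
\nabla F_\theta(Y)=\big(f(\theta)-\bar f(Z)\big)+t\,\nabla\bar f(Z)^\top Y.
$$

Apply (F3), given $Z$, to the first summand. Apply isotropy and Jensen's inequality to the second. This gives $\mathbb E|\nabla F_\theta(Y)|^2\le Ct^2\,\mathbb E\|\nabla f(\theta)\|_{\rm HS}^2$. By (F4), $\mathbb E\operatorname{Var}(F_\theta(Y)\mid\theta)$ is at most $1/t$ times this quantity, which proves (10).

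**(ii) Observing the summands separately.** Localize $Y_1,\dots,Y_r$ independently, with observations $\theta^i_t$, means $\bar Y_t^i$, and covariances $A_t^i$. Let $U_t=\sum_iA_t^i$, and let $\varphi(t)=\mathbb E\operatorname{tr}U_t^p$ for an even $p\ge2$. We claim that

$$
\varphi(t)\le m(2r+Cp)^p\qquad\forall t\ge0. \tag{11}
$$

Let $U\succeq0$ have eigenvalues $\lambda_a$, and write a symmetric matrix $H$ in its eigenbasis. With divided differences interpreted by continuity,

$$
\partial_H^2\operatorname{tr}U^p=p\sum_{a,b}H_{ab}^2\frac{\lambda_a^{p-1}-\lambda_b^{p-1}}{\lambda_a-\lambda_b},\qquad
\|\partial_HU^{p/2}\|_{\rm HS}^2=\sum_{a,b}H_{ab}^2\bigg(\frac{\lambda_a^{p/2}-\lambda_b^{p/2}}{\lambda_a-\lambda_b}\bigg)^2.
$$

A divided difference is the average of a derivative over an interval. By the Cauchy–Schwarz inequality, the second expression is at most $p/(4(p-1))\le1/2$ times the first. Itô's formula, (3), and $\sum_i(A_t^i)^2\preceq U_t/t$ now give, for $t>0$,

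$$
\mathbb E\|\nabla U_t^{p/2}\|_{\rm HS}^2\le\varphi'(t)+\frac pt\varphi(t),
$$

where the gradient is taken in $(\theta_t^1,\dots,\theta_t^r)$.

Apply (10) to each column of $U_t^{p/2}$, viewed as a function of $\theta_t^i$ with the other observations fixed. These functions and their derivatives are bounded, because $A_t^i\preceq I/t$ and third moments are controlled by the covariance. Summing over columns and over $i$ gives

$$
\mathbb E\operatorname{tr}U_t^{p+1}\le2r\varphi(t)+C\big(t\varphi'(t)+p\varphi(t)\big).
$$

The function $\varphi$ is continuous on $[0,\infty)$, continuously differentiable for $t>0$, and tends to zero at infinity. If its maximum is at zero, (11) follows from $\varphi(0)=mr^p$. Otherwise $\varphi'=0$ at a maximizer, and Hölder's inequality there gives

$$
(\varphi/m)^{1/p}\le\mathbb E\operatorname{tr}U_t^{p+1}/\varphi\le2r+Cp.
$$

This proves (11).

**(iii) Observing only the sum.** Fix $0<t\le1$, and put $\theta=r^{-1/2}\sum_i\theta_t^i$. Then $A_t^S=\operatorname{Cov}(S\mid\theta)$ is the covariance at time $t$ in the localization of $S$. Define

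$$
\bar U=\mathbb E[U_t/r\mid\theta],\qquad V=(Y_1-Y_2)/\sqrt2,\qquad\Delta=\mathbb E[VV^\top\mid\theta].
$$

Given $\theta$, the vector $(\theta_t^1,\dots,\theta_t^r)$ is log-concave and exchangeable, and its sum is fixed. The difference of two noise terms is independent of $(Y_1,\dots,Y_r,\theta)$. Hence its covariance has blocks $(\delta_{ij}-1/r)(tI+t^2\Delta)$, and norm at most $t+t^2\|\Delta\|$.

For any vector $z$, the law of total variance and (F3) give

$$
\begin{aligned}
z^\top A_t^Sz&=z^\top\bar Uz+\operatorname{Var}\Big(r^{-1/2}\sum_iz^\top\bar Y_t^i\ \Big|\ \theta\Big)\\
&\le z^\top\bar Uz+C(t+t^2\|\Delta\|)\,\mathbb E\Big[\frac1r\sum_i|A_t^iz|^2\ \Big|\ \theta\Big].
\end{aligned}
$$

Since $(A_t^i)^2\preceq A_t^i/t$ and $t\le1$, we obtain

$$
\|A_t^S\|\le C(1+\|\Delta\|)\,\|\bar U\|. \tag{12}
$$

Take the even $p\in\{r,r+1\}$ in (11). Jensen's and Markov's inequalities give $\mathbb P\{\|\bar U\|>C\}\le me^{-r}$.

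To bound $\Delta$, let $\Delta'=\mathbb E[VV^\top\mid\theta,Y_3,\dots,Y_r]$. For the isotropic vector $(Y_1,Y_2)$, this conditioning amounts to observing the projection $(Y_1+Y_2)/\sqrt2$ up to time $2t/r\le2/r$. By symmetry, $V$ has conditional mean zero, so $\Delta'$ is its conditional covariance. Lemma 2 gives $\mathbb P\{\|\Delta'\|>2\}\le4me^{-c_0r/2}$. Also $\mathbb E\|\Delta'\|^2\le\mathbb E|V|^4\le Cm^2$. Therefore

$$
\mathbb P\{\|\Delta\|>3\}\le\mathbb E(\|\Delta\|-2)_+\le\mathbb E(\|\Delta'\|-2)_+\le Cm^2e^{-r/C}.
$$

By (12), there is an absolute constant $C_3$ such that $\mathbb P\{\|A_t^S\|>C_3\}\le Cm^2e^{-r/C}$ for every $t\in(0,1]$.

**(iv) Conclusion.** By (3), $S=\int_0^\infty A_t^S\,dW_t$. Since $\|A_t^S\|\le1/t$, the quadratic variation of this martingale has norm at most

$$
C_3^2+1+\int_0^1\|A_t^S\|^2\,\mathbb I(\|A_t^S\|>C_3)\,dt.
$$

We have $\mathbb E\|A_t^S\|^4\le\mathbb E|S|^8\le Cm^4$. By the Cauchy–Schwarz inequality, the last integral has mean at most $Cm^3e^{-r/C}$. It therefore exceeds one with at most that probability.

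Put $C_1=C_3^2+3$, and stop the martingale when the norm of its quadratic variation reaches $C_1$. Its terminal value $R$ is $C_1$-completed by Lemma 3, and $\mathbb P\{S\ne R\}\le Cm^3e^{-r/C}$. □
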